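\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,tikz}
\usepackage[hidelinks]{hyperref}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem]{conjecture}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=remark]{remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\title{Worst Case Lower Bounds for Explicit Dynamic\\ Maximal Independent Set with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a graph with $n$ vertices and at most $m$ edges, and a predicted sequence of edge updates, we ask how fast its Maximal Independent Set (MIS) can be maintained \emph{explicitly} in the worst case. Khan and Kumar~[Arxiv26] handle an update after the first prediction error in $O(\eta_v)$ time in the decremental setting, and in $O(\eta_e+\eta^*_v)$ time in the incremental and fully dynamic settings. Here $\eta_e$ counts the edges updated since that error, $\eta_v$ counts the vertices whose status has changed, and $\eta_v^*$ is their total degree. We prove the following for explicit algorithms. The lower bounds also cover randomized algorithms that succeed with probability $1-1/n$ against an oblivious adversary.

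\begin{enumerate}
\item \textit{Decremental MIS.} Under the Online Matrix-Vector (OMv) conjecture, no polynomial preprocessing gives worst case update time $O(\eta_v^{1-\eps})$, $O(n^{1-\eps})$ or $O(m^{1/2-\eps})$. This holds although the problem needs only $O(1)$ amortized time and one change to the MIS per deletion. We match these bounds, up to subpolynomial factors, with $O(1+\min\{\eta_v,\sqrt m\})$ update time in linear space and total time. We also show that $O(n^{1-\eps})$ time is possible for some $\eps>0$ if and only if Boolean matrix-vector products take truly subquadratic time after polynomial preprocessing.
\item \textit{Incremental MIS.} Correctly predicted insertions can be handled in $O(1)$ worst case time. Unconditionally, every algorithm that does so needs $\Omega(n)$ time for a single wrong prediction, even when the current graph has $O(n)$ edges. For such algorithms the linear dependence on $\eta_v^*$ is optimal.
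\item \textit{Fully dynamic MIS.} Unconditionally, $\Omega(n)$ worst case time is needed even with a perfect prediction.
\end{enumerate}
The main tool is a fixed sequence of deletions that leads every algorithm making few changes per update to a state in which some vertex cannot be removed from its MIS.
\end{abstract}

\section{Introduction}

A \emph{Maximal Independent Set (MIS)} of a graph is a set $\M$ of pairwise non-adjacent vertices such that every other vertex has a neighbour in $\M$. A dynamic algorithm keeps such a set while edges are deleted (\emph{decremental}), inserted (\emph{incremental}), or both (\emph{fully dynamic}). It is \emph{explicit} if it stores the status of each vertex and edits these entries as $\M$ changes. Each change of status is an \emph{adjustment}.

Most work on the problem concerns amortized or expected time. Assadi et al.~\cite{AOSS18} gave a deterministic fully dynamic algorithm with $O(m^{3/4})$ amortized update time. Gupta and Khan~\cite{GK21} obtained $O(m^{2/3})$, along with $O(\sqrt m)$ for insertions only and $O(1)$ for deletions only. With randomization, $\tO(m^{5/8})$ amortized time is known against an adaptive adversary~\cite{CFZ26}, and polylogarithmic expected time against an oblivious one~\cite{BDHSS19,CZ19}.

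Khan and Kumar~\cite{KK26} recently used \emph{predictions} to improve the worst case update time of explicit algorithms. Their algorithms preprocess a predicted update sequence. Once the real sequence departs from it, an update takes $O(\eta_v)$ time in the decremental setting and $O(\eta_e+\eta^*_v)$ time otherwise. Here $\eta_e$ is the number of edges updated since the first error, $\eta_v$ is the number of vertices whose status differs from that just before the error, and $\eta_v^*$ is the sum of their degrees. They also use the number $\mathbf n_e$ of endpoints of these edges. We study how far these bounds can be improved.

Two lower bounds for dynamic MIS are closest to this question. Assadi et al.~\cite[Appendix A]{AOSS18} showed that a deterministic fully dynamic algorithm without predictions can be forced to make $\Omega(n)$ adjustments in one update. Bernstein et al.~\cite{BBFKS26} proved, under the combinatorial Boolean Matrix Multiplication hypothesis, that combinatorial incremental algorithms need $n^{1-o(1)}$ amortized time against an adaptive adversary. Neither statement can extend to deletions, where one adjustment per update and $O(1)$ amortized time suffice. To our knowledge, no non-trivial lower bound was known for decremental MIS, even without predictions.

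For other dynamic problems with predictions, lower bounds have been derived from the Online Matrix-Vector (OMv) conjecture~\cite{HSSY24,BFNP24}. The obstacle for MIS is that the algorithm chooses its own solution. The natural reduction joins an apex $a$ to all vertices of a graph $H$, and deletes the edges from $a$ to a query set $S$. If $a$ stays in $\M$, then $S\subseteq\M$ exactly when $S$ is independent in $H$, and such queries are as hard as OMv~\cite{HKNS15,LW17}. But the algorithm need not put $a$ in $\M$, and no graph forces a non-isolated vertex into every MIS. We overcome this by using the \emph{correctly predicted} updates. A fixed sequence of deletions, fully known to the algorithm, makes one of many candidates play the role of $a$. We call this vertex an \emph{anchor}.

\paragraph*{Our Results}
All the lower bounds are for explicit algorithms. These may be randomized, with failure probability at most $1/n$ on each fixed update sequence. They may choose any MIS, and may remove vertices from it even under deletions.

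\begin{enumerate}
\item Bounds for Decremental MIS

\begin{restatable}[Decremental Lower Bound]{theorem}{decLB}\label{thm:dec}
Assume the OMv conjecture, and fix $0<\gamma\le1$ and $\eps>0$. No explicit decremental MIS algorithm with predictions, having polynomial preprocessing and update time, satisfies both of the following for all large $n$.
\begin{enumerate}
\item[(a)] Every update with $\eta_e\le n^\gamma$, including those before the first error, makes at most $n/20$ adjustments.
\item[(b)] As long as $\eta_e,\mathbf n_e,\eta_v\le n^\gamma$, the updates from the first error onwards take $O(n^{2\gamma-\eps})$ time in total.
\end{enumerate}
\end{restatable}

Thus, subject to (a), $\eta$ errors cost $\eta^{2-o(1)}$ time at every polynomial scale $\eta=n^\gamma$. Condition (a) follows from any $o(n)$ worst case time bound, which gives the following.

\begin{restatable}[Worst Case Update Time]{corollary}{decCor}\label{cor:dec}
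Assume the OMv conjecture, and fix $0<\eps<1/2$. No explicit decremental MIS algorithm with polynomial preprocessing has worst case update time
\begin{enumerate}
\item[(i)] $O(n^{1-\eps})$ or $O(m^{1/2-\eps})$, with or without predictions; or
\item[(ii)] $O((\eta_v+\mathbf n_e)^{1-\eps})$ from the first error onwards, whatever its time before; or
\item[(iii)] $o(n)$ before the first error and $O((\eta_e+\eta_v)^{1-\eps})$ from then on.
\end{enumerate}
\end{restatable}

The exponents are tight, and a hypothesis on matrix-vector products cannot be avoided.

\begin{restatable}[Improved Decremental MIS]{theorem}{decUB}\label{thm:upper}
Decremental MIS with predictions can be maintained explicitly in $O(1)$ worst case time before the first error and $O(1+\min\{\eta_v,\sqrt m\})$ worst case time from then on, where $\eta_v\le\eta_e$. The space, the expected preprocessing time and the total update time are $O(m+n)$.
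\end{restatable}

\begin{restatable}[Equivalence]{theorem}{decEq}\label{thm:equiv}
Allowing randomization and polynomial preprocessing, the following are equivalent.
\begin{enumerate}
\item[(1)] For some $\delta>0$, a preprocessed $N\times N$ Boolean matrix can be multiplied with a query vector in $O(N^{2-\delta})$ worst case time.
\item[(2)] For some $\eps>0$, decremental MIS can be maintained explicitly in $O(n^{1-\eps})$ worst case update time without predictions.
\item[(3)] The bound in (2) can be achieved, for predictions of any quality, by an algorithm that is given a prediction.
\end{enumerate}
\end{restatable}

\item Bounds for Incremental MIS

\begin{restatable}[Incremental MIS]{theorem}{incLB}\label{thm:inc}
Consider explicit incremental MIS with predictions, starting from the empty graph on $n$ vertices.
\begin{enumerate}
\item[(a)] After $O(m+n)$ preprocessing, each update before the first error can be handled in $O(1)$ worst case time with at most one adjustment.
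\item[(b)] Let $1\le\eta\le r$ be integers such that $s=\lfloor n\eta/(14r)\rfloor>r$. Regardless of running time, no algorithm makes at most $r$ adjustments in every update before the first error and fewer than $s$ adjustments in every update with $1\le\eta_e\le\eta$.
\end{enumerate}
The graphs that occur in (b), up to the expensive update, have $O(rn)$ edges.
\end{restatable}

\item Bound for Fully dynamic MIS

\begin{restatable}[Fully Dynamic MIS]{theorem}{fdLB}\label{thm:fd}
For every $n\ge4$ there is a sequence of $O(n^2)$ edge updates, starting from the empty graph on $n$ vertices, on which every explicit algorithm makes at least $\lfloor n/4\rfloor$ adjustments in some update, even with a perfect prediction.
\end{restatable}
\end{enumerate}

\begin{remark}
Both explicitness and the worst case requirement are needed in Corollary~\ref{cor:dec}. Against an oblivious adversary, Behnezhad et al.~\cite{BDHSS19} maintain an explicit MIS in polylogarithmic \emph{expected} time per update. Using~\cite{BFH19}, they also obtain polylogarithmic worst case time with high probability, but give up their guarantee on adjustments. Under OMv, no explicit algorithm has this second bound, even for deletions only.
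\end{remark}

\section{Preliminary}

We work in the word RAM with $\Theta(\log n)$-bit words, and $\tO$ hides polylogarithmic factors. The graph after $i$ updates is $G_i$, and the maintained MIS is $\M_i$. A vertex is \emph{dominated} if it has a neighbour in $\M$. An explicit algorithm reserves one memory cell per vertex, which holds the status of that vertex after preprocessing and after every update. Hence the time for update $i$ is at least its number $|\M_i\triangle\M_{i-1}|$ of adjustments.

\paragraph*{Prediction Model for Dynamic Updates}
We use the model of~\cite{KK26}. The algorithm preprocesses $G_0$ and a predicted sequence $\hat U$, and then receives the real sequence $U$ online. Decremental sequences end with the empty graph. Let $i^*$ be the length of the longest common prefix of $U$ and $\hat U$. Update $i^*+1$ is the \emph{first error}.

\begin{definition}[Error Measures~\cite{KK26}]
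At update $k>i^*$, let $\eta_e$ be the number of distinct edges in updates $i^*+1,\dots,k$, and let $\mathbf n_e$ be the number of their endpoints. Let $\eta_v$ and $\eta_v^*$ be the largest size and the largest degree sum of $\M_i\triangle\M_{i^*}$ over $i^*<i\le k$. Each degree is its maximum over $G_0,\dots,G_k$. At updates $k\le i^*$ all four measures are zero.
\end{definition}

A randomized algorithm \emph{fails} on $(G_0,\hat U,U)$ if it ever holds a set that is not an MIS after preprocessing or an update, or exceeds one of its claimed bounds. We require this to have probability at most $1/n$ for every fixed triple.

\paragraph*{State of the art decremental MIS}
We use the following property of the algorithm that counts the MIS neighbours of each vertex.

\begin{lemma}[Simple Decremental MIS~\cite{AOSS18,GK21}]\label{lem:simple}
An MIS can be maintained under edge deletions in $O(m+n)$ total time so that each deletion adds at most one vertex to it and removes none.
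\end{lemma}

\paragraph*{Online Matrix-Vector Multiplication}

\begin{conjecture}[OMv~\cite{HKNS15}]
Given an $N\times N$ Boolean matrix $Q$ and then vectors $v_1,\dots,v_N$ one at a time, the task is to output each Boolean product $Qv_i$ before the next vector arrives. For no $\eps>0$ can this be done in $O(N^{3-\eps})$ total time with error probability at most $1/3$.
\end{conjecture}

Some hinted variants of OMv were recently refuted~\cite{AV26}. We use only the original conjecture above, which to our knowledge remains open.

A \emph{product oracle} for $Q$ returns $Qv$ for a query vector $v$. A \emph{rectangle oracle} decides, for sets $I,J\subseteq[N]$, whether $Q$ has a $1$ in $I\times J$. Queries leave the oracle unchanged. An oracle is \emph{fast} if it is built in polynomial time and answers each fixed query, correctly with probability at least $2/3$, in $O(N^{2-\delta})$ worst case time for a constant $0<\delta\le1$. Statement (1) of Theorem~\ref{thm:equiv} means that a fast product oracle exists.

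A majority over logarithmically many independent copies makes the error probability polynomially small. Correct answers are unique, so a procedure that chooses its queries from earlier answers asks, until the first wrong answer, the same queries as with a perfect oracle. A union bound therefore applies to such procedures. The next lemma uses standard tiling arguments (see~\cite{HKNS15}).

\begin{lemma}\label{lem:oracle}
(a) If a fast rectangle oracle exists, then a fast product oracle exists.

(b) Suppose that a fast product oracle exists. Then, for a constant $0<\beta<1/4$, an $N\times N$ matrix can be cut into equal square tiles and preprocessed in $\tO(N^{5/2})$ time so that changing an entry takes $\tO(\sqrt N)$ time, multiplying one tile with a vector takes $\tO(\sqrt N)$ time, and multiplying all the tiles takes $O(N^{2-2\beta})$ time. In particular, the OMv conjecture is then false.
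\end{lemma}
\begin{proof}
(a) Build a rectangle oracle for each tile of side $b=\lceil N^{1/3}\rceil$. To compute $Qv$, visit the tiles in turn. Ask whether the tile has a $1$ in a column selected by $v$ and a row whose output is not yet known to be $1$. If so, multiply the tile naively. Each positive answer reveals a new $1$ of $Qv$, so there are at most $N$ of them. The time is $\tO((N/b)^2b^{2-\delta}+Nb^2)=\tO(N^{2-\delta/3})$.

(b) Let the oracle take $O(b^c)$ time to build on a $b\times b$ matrix, where $c\ge2$. Use tiles of side $b=\lceil N^{1/(2c)}\rceil$. Building or querying the oracle of a tile takes $\tO(\sqrt N)$ time, and changing an entry rebuilds one tile. Querying all the tiles takes $\tO(N^2b^{-\delta})$ time, so $\beta=\delta/(5c)$ works. Then $N$ online products take $\tO(N^{5/2})+O(N^{3-2\beta})$ time.
\end{proof}

\section{Forcing an Anchor}\label{sec:anchor}

This section is purely combinatorial. The idea of using the sides of a complete bipartite graph as sets too large to switch, and of isolating the vertices of one side, comes from the example of Assadi et al.~\cite{AOSS18}. We need more from it, since our algorithm knows the sequence in advance. While a vertex is only partly disconnected, the algorithm \emph{can} switch sides a few vertices at a time. We do not prevent this. We show that the switch must occur, and that halfway through it a single vertex is pinned in the MIS.

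\subsection{Blocks}

A \emph{run} is a sequence of graphs on the same vertex set, each with an MIS. It is \emph{$r$-slow} if consecutive sets differ in at most $r$ vertices. A \emph{block} of a graph is a non-empty independent set whose vertices all have the same neighbourhood. A set is \emph{in} if it is contained in $\M$, and \emph{out} if it is disjoint from $\M$.

\begin{lemma}\label{lem:block}
Every block is in or out. If $|X|>r$ and $X$ is a block in every graph of an $r$-slow run, then $X$ is in throughout or out throughout.
\end{lemma}
\begin{proof}
If a vertex of a block is in $\M$, then the common neighbourhood is out. No vertex of the block is then dominated, so the block is in. Changing between in and out takes $|X|$ adjustments in one step.
\end{proof}

Next we remove the freedom to choose the initial MIS. Let $F$ be a graph with an independent set $A$ of \emph{rows}, each adjacent to every vertex of $C=V(F)\setminus A$. The \emph{double} $D(F)$ consists of disjoint copies $F^0,F^1$ of $F$ and all edges between $C^0$ and $C^1$. These additional edges are the \emph{links}.

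\begin{lemma}\label{lem:load}
Let $|A|>r$. Consider an $r$-slow run that starts with a component $D(F)$, and changes no edge incident on it except by deleting links. Then for some $\sigma\in\{0,1\}$, the set $A^\sigma$ is in throughout.
\end{lemma}
\begin{proof}
Because of the links, the first MIS misses $C^\sigma$ for some $\sigma$. The neighbourhood of $A^\sigma$ is $C^\sigma$, so $A^\sigma$ is in. No link touches $A^\sigma$, so Lemma~\ref{lem:block} applies.
\end{proof}

\subsection{Construction}

Fix integers $s>r\ge1$, put $R=r+1$, and let $H$ be any graph, possibly without vertices. The graph $W(H)$ consists of $H$, two sets $B,B'$ of $s$ new vertices each, and rows $A=\{a_1,\dots,a_R\}$. Each row is adjacent to all of $B\cup V(H)\cup B'$. The only other edges are those of $H$.

The \emph{sweep} of $W(H)$ has rounds $j=1,\dots,R$. Round $j$ deletes, one at a time,
\begin{enumerate}
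\item the edges from $a_j$ to $B$, then
\item the edges from $a_j$ to $V(H)$, and then
\item the edges from $a_j$ to $B'$.
\end{enumerate}
The moment between steps 1 and 2 is \emph{checkpoint $j$}. At that moment $a_1,\dots,a_{j-1}$ are isolated, and $B$ and $B'$ are blocks with neighbourhoods
\begin{equation}\label{eq:nbrs}
\{a_{j+1},\dots,a_R\}\qquad\text{and}\qquad\{a_j,a_{j+1},\dots,a_R\},
\end{equation}
respectively. The checkpoint is \emph{anchored}, with \emph{anchor} $a_j$, if $B$ is in and $B'$ is out (see Figure~\ref{fig:anchor}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,
 grp/.style={draw,rounded corners,minimum height=8mm,minimum width=23mm},
 mis/.style={fill=cyan!40}, non/.style={fill=gray!20}]
\node[grp,mis] (old) at (0,1.9) {$a_1,\dots,a_{j-1}$};
\node[draw,circle,mis] (a) at (3,1.9) {$a_j$};
\node[grp,non] (new) at (6.5,1.9) {$a_{j+1},\dots,a_R$};
\node[grp,non] (H) at (1.5,0) {$H$};
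\node[grp,non] (Bp) at (4.5,0) {$B'$};
\node[grp,mis] (B) at (7.5,0) {$B$};
\draw (a)--(H) (a)--(Bp) (new)--(H) (new)--(Bp) (new)--(B);
\end{tikzpicture}
\caption{An anchored checkpoint, with $\M$ in blue. Each line is a complete bipartite graph. The block $B$ keeps the later rows out, so only $a_j$ can dominate $B'$.}
\label{fig:anchor}
\end{figure}

\subsection{Correctness}

\begin{lemma}[An Anchor Appears]\label{lem:appear}
Consider an $r$-slow run that starts with a component $D(W(H))$, deletes its links, sweeps copy $0$, and then sweeps copy $1$. Edges among the other vertices may change at any time. Then at least one of the $2R$ checkpoints is anchored.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:load}, the rows of some copy are in once the links are deleted. They remain a block, and hence in, until the sweep of that copy begins. We work in this copy. Its block $B'$ is out at the start of round $1$.

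Suppose that $B'$ is out at the start of round $j$. Step 1 does not touch $B'$, so by Lemma~\ref{lem:block} it is still out at checkpoint $j$. If this checkpoint is not anchored, then $B$ is also out there. Steps 2 and 3 do not touch $B$, so $B$ is out at the end of the round. At that moment $B\cup B'$ is a single block, so $B'$ is out as well.

If no checkpoint were anchored, it would follow by induction that $B$ is out at checkpoint $R$. This is impossible, since the vertices of $B$ are then isolated.
\end{proof}

\begin{lemma}[The Anchor Stays]\label{lem:stay}
Continue from an anchored checkpoint $j$ by any insertions or deletions of edges not incident on $B\cup B'$, each with fewer than $s$ adjustments. Then throughout, $B\cup\{a_j\}$ is in and $B'\cup\{a_{j+1},\dots,a_R\}$ is out.
\end{lemma}
\begin{proof}
The blocks $B$ and $B'$ keep the neighbourhoods~\eqref{eq:nbrs}. By Lemma~\ref{lem:block}, $B$ stays in and $B'$ stays out. Independence then excludes $a_{j+1},\dots,a_R$. Since $B'$ must be dominated, $a_j\in\M$.
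\end{proof}

\section{Lower Bound for Decremental MIS with Prediction}\label{sec:dec}

Let $\mathcal A$ be an algorithm with polynomial preprocessing and update time that satisfies (a) and (b) of Theorem~\ref{thm:dec}. We build a fast rectangle oracle from it.

\subsection{Construction}

Let $Q$ be an $N\times N$ Boolean matrix, with $N$ large. The graph $H$ has vertices $x_1,\dots,x_N$, $y_1,\dots,y_N$ and $z$, with an edge $(x_p,y_q)$ whenever $Q_{pq}=1$. Put
\[
n=\lceil(8N)^{1/\gamma}\rceil,\qquad r=\lfloor n/20\rfloor,\qquad s=R=r+1 .
\]
The graph $D(W(H))$ has $6R+4N+2\le0.8n+8\le n$ vertices. Adding isolated vertices gives the initial graph $G_0$ on $n$ vertices.

The prediction $\hat U$ deletes the links, sweeps copy $0$, sweeps copy $1$, and finally deletes the edges of the two copies of $H$. In each round $j$, step 2 starts with the edge $(a_j,z)$. The vertex $z$ serves only to fix the position of the first error.

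\subsection{Reduction}

\noindent\textbf{Preprocessing.} Give $G_0$ and $\hat U$ to $\mathcal A$, and then feed it the updates of $\hat U$. At each checkpoint read the status of $B$ and $B'$. Stop at the first anchored checkpoint, and keep the memory of $\mathcal A$. Let $a_j$ be the anchor. From now on, names of vertices refer to the copy containing $a_j$.

\medskip
\noindent\textbf{Query.} Given non-empty sets $I,J\subseteq[N]$, let $S=\{x_p:p\in I\}\cup\{y_q:q\in J\}$. Delete the edges $(a_j,v)$ for $v\in S$, recording every memory write of $\mathcal A$. Report that $Q$ is zero on $I\times J$ if and only if $S\subseteq\M$. Then undo the writes. This rollback is the usual device for worst case bounds on partially dynamic algorithms~\cite{AW14,HKNS15}.

\medskip
We stop $\mathcal A$ if it exceeds its time bounds. In that case, or if no anchored checkpoint is found, the answer is arbitrary.

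\subsection{Correctness}

Assume first that $\mathcal A$ does not fail. By (a), its run on $\hat U$ is $r$-slow, so Lemma~\ref{lem:appear} provides an anchored checkpoint. Since $z\notin S$, the first deletion of a query is the first error. During the query we have $\eta_e\le2N$ and $\mathbf n_e\le2N+1$, both at most $n^\gamma$. By (a) again, each of these deletions makes at most $r<s$ adjustments, so Lemma~\ref{lem:stay} applies.

Consider the MIS after the last deletion of the query. Every vertex of $V(H)\setminus S$ is adjacent to $a_j\in\M$, and is thus outside $\M$. The only neighbours of $S$ outside $H$ are $a_{j+1},\dots,a_R$, which are out. Hence a vertex of $S$ can be dominated only from within $S$, and $\M\cap S$ is an MIS of $H[S]$. It equals $S$ exactly when $H[S]$ has no edge, that is, when $Q$ is zero on $I\times J$.

To apply (b), we must also bound $\eta_v$. In the anchored copy, each vertex outside $H$ is isolated or keeps its status by Lemma~\ref{lem:stay}. The other copy is either not yet swept or fully swept. In both cases its sets $A$ and $B\cup B'$ are blocks of size more than $r$, and keep their status. Only the two copies of $H$ can change, so $\eta_v\le4N+2\le n^\gamma$.

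Now let $\mathcal A$ be randomized, and fix $(I,J)$. The checkpoint at which we stop depends on the random bits, so we consider all checkpoints together. For a checkpoint $c$, obtain $U_c$ from $\hat U$ by moving the deletions of the edges between its row and $S$ to immediately after $c$. Together with $\hat U$, these are $2R+1$ sequences that do not depend on the random bits. Run $\mathcal A$ on all of them with the same bits. With probability at least $1-(2R+1)/n\ge2/3$ it fails on none. Our preprocessing and query execute a prefix of one of these runs, and the argument above then shows that the answer is correct.

\subsection{Analysis}

The sequence $\hat U$ has $O(n^2)$ updates and $n$ is polynomial in $N$, so preprocessing takes polynomial time. By (b), a query and its rollback take $O(N+n^{2\gamma-\eps})=O(N+N^{2-\eps/\gamma})$ time. We have built a fast rectangle oracle, which refutes the OMv conjecture by Lemma~\ref{lem:oracle}.

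\decLB*

For the corollary take $\gamma=1$, and recall that $m\le n^2$ and $\eta_v\le n$. Under (i) or (iii), every update with $\eta_e\le n$ takes $o(n)$ time, which gives (a). The first $n$ updates from the first error onwards take $O(n^{2-\eps})$ time, which gives (b).

An algorithm as in (ii) yields an algorithm without predictions as follows. Add one edge on two new vertices, predict that it is deleted first, and in fact delete it last. Then $i^*=0$, and every update takes $O(n^{1-\eps})$ time since $\eta_v,\mathbf n_e\le n+2$. This contradicts (i).

\decCor*

\begin{remark}
The hardness does not come from counting every update after the first error as wrong. Each $U_c$ only permutes $2N+1$ consecutive deletions of $\hat U$, all incident on one vertex. Under OMv, the same reduction therefore excludes explicit algorithms with polynomial preprocessing and worst case time $O(1+d^{1-\eps})$, where $d$ is the largest distance between the real and the predicted position of a deletion. This is the bounded delay measure of~\cite{HSSY24}.
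\end{remark}

\section{Improved Decremental MIS Algorithm}

We now match Corollary~\ref{cor:dec}. As in~\cite{KK26}, we never remove a vertex, and keep a list $\M^+$ of the vertices added from the first error onwards. We combine this with the division into heavy and light vertices that gives $O(\sqrt m)$ worst case time in the implicit algorithm of Gupta and Khan~\cite{GK21}.

\subsection{Data Structure}

A perfect hash table~\cite{FKS84} finds the record of an edge from its endpoints in $O(1)$ worst case time. Building it is the only use of randomness. Let $\tau(v)$ be the time at which $v$ joins the MIS when Lemma~\ref{lem:simple} is run on $\hat U$, with $\tau(v)=0$ for the initial MIS. Each vertex keeps a doubly linked list of its current neighbours, sorted by $\tau$. Thus $v$ has a neighbour in $\M_{i^*}$ exactly when its list is non-empty and starts with a vertex having $\tau\le i^*$.

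Put $h=\lceil\sqrt m\rceil$. A vertex is \emph{heavy} if its initial degree exceeds $h$, and \emph{light} otherwise. There are at most $2h$ heavy vertices. Each vertex also has a static list of its initial edges, a static list of those leading to heavy vertices, and a counter $c[v]$, initially zero.

For $x\in\M^+$, to \emph{announce} an edge $(x,v)$ is to mark it and increment $c[v]$, provided that the edge is present and unmarked. Deleting a marked edge decrements that counter. A queue holds the edges waiting to be announced. It stores pointers into the static lists, so all initial edges of a vertex can be enqueued in $O(1)$ time.

\subsection{Algorithm}

\noindent\textbf{Preprocessing.} Compute $\tau$ using Lemma~\ref{lem:simple}, and sort all neighbour lists by one bucket sort. Build the hash table and the static lists.

\medskip
\noindent\textbf{Update.} First remove the deleted edge from the neighbour lists, and correct the counter if it was marked. Before the first error, update $i$ then adds the vertex with $\tau=i$, if there is one. From the first error onwards, put $b=1+\min\{|\M^+|,h\}$ and proceed as follows.
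\begin{enumerate}
\item Dequeue and announce $b$ edges, or all of them if fewer are waiting.
\item Stop if neither endpoint of the deleted edge is in $\M$. Otherwise let $v$ be the endpoint outside $\M$. Stop if $v$ has a neighbour in $\M_{i^*}$ or $c[v]>0$.
\item If the queue is non-empty, search for a neighbour of $v$ in $\M^+$. When $v$ is light and $|\M^+|>h$, scan the neighbours of $v$. Otherwise test the last $\min\{|\M^+|,h\}$ vertices of $\M^+$. Stop if a neighbour is found.
\item Add $v$ to $\M$ and $\M^+$, and enqueue its initial edges. If now $|\M^+|>h$, announce the edges from the $(h+1)$-th last vertex of $\M^+$ to heavy vertices.
\end{enumerate}

\subsection{Correctness}

Only $v$ can lose its last MIS neighbour, and the algorithm declines to add $v$ only after finding that it is dominated. Conversely, suppose that $v$ is dominated and passes step 2. Then it has an unmarked edge to some $x\in\M^+$. This edge is still waiting, so the search of step 3 takes place. The search is exhaustive if $v$ is light or $|\M^+|\le h$. If $v$ is heavy, step 4 has marked its edges to all but the last $h$ vertices of $\M^+$, so $x$ is among those tested. Hence $v$ is added exactly when it is not dominated.

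\subsection{Analysis}

Preprocessing takes $O(m+n)$ expected time and space, and an update before the first error takes $O(1)$ time. A later update takes $O(b)$ time, since the $O(h)$ announcements of step 4 occur only when $b>h$. Moreover $|\M^+|=\eta_v\le\eta_e$. Over the whole sequence, each edge is handled at most twice in step 1 and at most twice in step 4. The search of step 3 runs only if step 1 has just dequeued $b$ edges, and is charged to them. The total update time is thus $O(m)$.

\decUB*

\begin{remark}
The linear space algorithm of~\cite{KK26} has worst case time $O(\eta_v+\log n)$ and total time $O(m+\eta_v\mathbf n_e+n\log\frac mn)$. Theorem~\ref{thm:upper} removes the logarithm, and makes the total time linear for every prediction.
\end{remark}

\section{Equivalence with Matrix-Vector Products}

In Theorem~\ref{thm:equiv}, (2) trivially implies (3). Also (3) implies (1), since Section~\ref{sec:dec} with $\gamma=1$ gives a fast rectangle oracle, and Lemma~\ref{lem:oracle}(a) turns it into a fast product oracle. It remains to derive (2) from (1).

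\subsection{Data Structure}

Store the current adjacency matrix both directly and in the tiled form of Lemma~\ref{lem:oracle}(b), with $N=n$. The set $\M$ only grows. List it in order of insertion, and cut the list into \emph{groups} of $g=\lceil n^{1-\beta}\rceil$ vertices. Each group $X$ has an indicator vector, filled as vertices join it. It also has an array $Z_X$, in which $Z_X[v]$ is meant to say whether $v$ currently has a neighbour in $X$. A full group is \emph{ready} once this array has been computed.

\subsection{Algorithm}

\noindent\textbf{Preprocessing.} Build the tiles and allocate zeroed arrays for all possible groups. Compute an MIS greedily, and make its full groups ready.

\medskip
\noindent\textbf{Update.} When a group $X$ becomes full, we multiply the adjacency matrix with its indicator vector. The tiles are spread evenly over the next $g$ updates, and their results are accumulated in $Z_X$ by Boolean OR. At most one vertex joins $\M$ per update, so this product ends by the time the next group is full.

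On deleting an edge, first update both forms of the matrix and advance the current product. Suppose that the edge is $(x,v)$ with $x\in\M$, as otherwise nothing more is needed. If the group $X$ of $x$ is full, recompute $Z_X[v]$ by scanning $X$, and \emph{protect} this entry from later writes by the product. Then read $Z_Y[v]$ for every ready group $Y$, and test $v$ directly against the at most $2g$ remaining vertices of $\M$. Add $v$ to $\M$ if no neighbour is found.

\subsection{Correctness}

Assume that all tile products are correct, and let $X$ be ready. A protected entry $Z_X[v]$ was recomputed at the last deletion of an edge between $v$ and $X$, and is correct. If the entry is not protected, no edge between $v$ and $X$ has changed since $X$ became full. The product then computed it correctly, regardless of when each tile was processed. Hence $v$ is added exactly when it is not dominated. There are polynomially many tile products, so by the amplification described before Lemma~\ref{lem:oracle} all are correct with probability at least $1-1/n$.

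\subsection{Analysis}

An update spends $\tO(\sqrt n)$ time on the matrix and $O(n^{2-2\beta}/g)+\tO(\sqrt n)$ time on the current product. The scans take $O(g+n/g)$ time. As $\beta<1/4$, the sum is $O(n^{1-\beta})$.

\decEq*

\section{Incremental MIS with Prediction}

An insertion sequence read backwards is a deletion sequence, and the reverse of an $r$-slow run is $r$-slow. Both parts of Theorem~\ref{thm:inc} use this observation.

\subsection{Algorithm}

For part (a), start from the final predicted graph and run Lemma~\ref{lem:simple} on the reverse of $\hat U$. Record the vertex added by each deletion, if any. This takes $O(m+n)$ time and ends with all vertices in the MIS of the empty graph. Each correctly predicted insertion now removes the vertex recorded for its edge, in $O(1)$ time.

\subsection{Construction}

For part (b), we join an anchor to a small set that must also meet $\M$. An anchor exists only at a moment chosen by the algorithm, so this second set has to be available at every checkpoint. We obtain it from a staircase.

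Put $k=\lfloor r/\eta\rfloor+1$, so that $k\le2r/\eta$ and $r<k\eta\le2r$. Let $F$ be the complete bipartite graph whose rows are $A_1\cup\dots\cup A_k$ and whose other side is $P_1\cup\dots\cup P_k$, where $|A_i|=\eta$ and $|P_i|=s$. To \emph{carve} $F$ is to delete all edges between $A_\ell$ and $P_i$ for $\ell<i$. Afterwards each $P_i$ is a block with neighbourhood $A_i\cup\dots\cup A_k$. Carving does not touch $P_1$.

Let $W$ be the graph $W(H)$ of Section~\ref{sec:anchor} with parameters $r,s$ and no vertices in $H$. The disjoint union of $D(F)$ and $D(W)$ has
\[
2k(\eta+s)+2(r+1+2s)\le4ks+6s\le14rs/\eta\le n
\]
vertices, and we pad it to $n$ with isolated vertices. Delete its edges in the following order.
\begin{enumerate}
\item Delete the links of $D(F)$ and of $D(W)$.
\item Carve both copies of $F$.
\item Sweep copy $0$ of $W$, and then copy $1$.
\item Delete all remaining edges.
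\end{enumerate}
The prediction $\hat U$ is the reverse of this sequence. It consists of insertions into the empty graph.

\subsection{Correctness}

Suppose that a deterministic algorithm has both properties in (b). Run it with $U=\hat U$ and reverse the run. This gives an $r$-slow run along the deletions above. By Lemma~\ref{lem:load}, the rows of some copy of $F$ are in after step 1. Fix this copy. Its block $P_1$ is then out, and stays out during steps 2 and 3 by Lemma~\ref{lem:block}. By Lemma~\ref{lem:appear}, some checkpoint in step 3 is anchored. Let $a$ be its anchor, and let $\ell$ be the largest index for which $P_\ell$ is out at this checkpoint.

Now let the real sequence follow $\hat U$ until it reaches the graph of this checkpoint. The algorithm is online, so it holds the same MIS there as before. Then insert the $\eta$ edges from $a$ to $A_\ell$. None of them is predicted, so these updates have $1\le\eta_e\le\eta$, and each makes fewer than $s$ adjustments.

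By Lemma~\ref{lem:stay}, $a$ stays in $\M$. No new edge touches any $P_i$, so by Lemma~\ref{lem:block} these blocks keep their status. If $\ell<k$, then $P_{\ell+1}$ is in, and hence $A_{\ell+1}\cup\dots\cup A_k$ is out. The block $P_\ell$ is out and must be dominated, so in all cases $\M$ contains a vertex of $A_\ell$. After the last insertion this vertex is adjacent to $a$, a contradiction.

For a randomized algorithm, note that the real sequence above is determined by one of $2(r+1)$ checkpoints and one of the $2k$ sets $A_\ell$ in the two copies. Together with $\hat U$, this gives at most $4ks+1\le4n/7+1<n$ fixed sequences. Some choice of random bits fails on none of them, and for this choice the same contradiction arises.

\subsection{Analysis}

At a checkpoint no link is present. Every edge thus has an endpoint that is not a row, and each such vertex has degree at most $\max\{k\eta,r+1\}\le2r$. Up to the expensive update, the real sequence therefore inserts at most $2rn+\eta$ edges.

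\incLB*

\begin{remark}
Take $r=O(1)$ and $\eta=1$. An update with $\eta_e=1$ then needs $\Omega(n)$ time while $\eta_v^*=O(n)$. Hence an explicit algorithm with constant worst case time before the first error cannot improve $O(\eta_e+\eta_v^*)$ to $f(\eta_e)\cdot o(\eta_v^*)$, for any function $f$. The bound $\Omega(n)$ is tight for the first error, since polynomial preprocessing can tabulate an MIS for every predicted graph with one extra edge.
\end{remark}

\begin{remark}
The incremental algorithm of~\cite{KK26} has only an amortized $O(1)$ bound before the first error, and part (b) does not restrict algorithms of that kind after the error. It does bound the overall worst case of every explicit algorithm. For $\eta\le n/256$, the choice $r=\lfloor\sqrt{\eta n}/8\rfloor$ gives $\eta\le r$ and $s\ge4r$. So no algorithm keeps all updates with $\eta_e\le\eta$ within $\sqrt{\eta n}/8$ adjustments.
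\end{remark}

\section{Fully Dynamic MIS with Prediction}

With both kinds of updates, no prediction error is needed. The following strengthens the online bound of~\cite{AOSS18} to a single sequence that is known in advance.

\subsection{Construction}

Let $X_0,X_1,Y_0,Y_1$ be disjoint sets of $s=\lfloor n/4\rfloor$ vertices. First insert all edges between $X_0$ and $X_1$, and between $Y_0$ and $Y_1$. Call the result the \emph{base graph}. Then perform one phase for each $(p,q)\in\{0,1\}^2$, which inserts all edges between $X_p$ and $Y_q$ and deletes them again. There are $10s^2$ updates in total.

\subsection{Correctness}

Suppose that some run on this sequence is $(s-1)$-slow. In the base graph exactly one of $X_0,X_1$ is in, and exactly one of $Y_0,Y_1$ is in. During phase $(p,q)$ the sets $X_{1-p}$ and $Y_{1-q}$ are blocks, and keep their status by Lemma~\ref{lem:block}. Hence the same two sets, say $X_{p'}$ and $Y_{q'}$, are in at the start of every phase. Throughout phase $(p',q')$, the blocks $X_{1-p'}$ and $Y_{1-q'}$ are out and must be dominated. So $\M$ meets both $X_{p'}$ and $Y_{q'}$ throughout this phase. This is impossible once all edges between these sets are present.

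\fdLB*

\begin{remark}
With a perfect prediction $O(n)$ time suffices, by storing an MIS of every predicted graph. The bounds of~\cite{KK26} exempt the updates before the first error from the worst case guarantee. Theorem~\ref{thm:fd} shows that this is unavoidable in the fully dynamic setting, whereas such updates need only constant time in the incremental setting.
\end{remark}

\section{Conclusion}

Under the OMv conjecture, we determined the worst case update time of explicit decremental MIS with polynomial preprocessing up to subpolynomial factors, both with and without predictions. The linear dependence on the error obtained by Khan and Kumar is optimal, and can be achieved together with linear space and total time. Unconditionally, constant worst case time on correctly predicted insertions forces linear time for one error, and explicit fully dynamic algorithms need linear time with no error at all.

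The anchor is created by updates on which the algorithm makes few adjustments. Our method therefore does not apply to the fault tolerant problem, where the algorithm chooses its MIS immediately before a batch of $k$ deletions, and we leave open whether $k^{2-o(1)}$ time is needed there. We also do not know whether the bound $\Omega(n\eta/r)$ of Theorem~\ref{thm:inc} is tight when $r$ is much larger than $\eta$.

\end{document}
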